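# When Is Exact Linear Optimization Possible in $\tilde O(n^{2.407})$ Operations for Every Cost Vector?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Liu, Ye and Udell proved that on a primal non-degenerate linear program, the normal matrices of the primal interior point method (IPM) stabilize after $k^\star$ iterations. This gives complexity $O(n^3k^\star+n^{2.5}\log^2(1/\varepsilon))$, where $k^\star$ depends on the costs and is unbounded even for a fixed feasible region. We give a randomized primal IPM that finds an exact optimum in $\tilde O(n^{2.407}\log\rho)$ operations whenever some optimal solution has its nonzero entries in $[1/\rho,\rho]$. The bound holds for all real cost vectors and allows degeneracy. To our knowledge, all published cost-independent bounds for this class are at least cubic. The main step is a stability estimate: apart from $T$ coordinates, the iterate moves a scaled distance of only $O(\sqrt T)$ in $T$ steps. The method can therefore run while changing and reading only polylogarithmically many matrix entries per step.

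## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank. Our subject is the pair of linear programs (LPs)

$$
\text{(P)}\quad \min\{\langle c,x\rangle: Ax=b,\ x\ge0\},\qquad
\text{(D)}\quad \max\{\langle b,y\rangle: A^\top y+s=c,\ s\ge 0\}.
$$

A primal IPM solves linear systems in the normal matrix $M_X=AX^2A^\top$. When (P) is non-degenerate, this matrix has a nonsingular limit. Gao, Liu, Ye and Udell [10] showed that a single factorization, computed at an explicit iteration $k^\star$, then preconditions all later systems.

Their index $k^\star$ depends on the smallest positive reduced cost. Objectives with many scales can make it arbitrarily large while the limiting normal matrix is the identity. Fast approximate solvers face the same difficulty, since they pay for every digit needed to identify the optimum. This leads to the following question.

> *Does a well-conditioned primal optimum suffice to solve an LP exactly in subcubic time, whatever the costs?*

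We show that it does.

**Contributions.**

- Given $\rho$ such that some optimal solution has its nonzero entries in $[1/\rho,\rho]$, we solve (P) exactly in $\tilde O(n^{2.407}\log\rho)$ operations with high probability (**Theorem 3.2**). No starting point, interior point or non-degeneracy is required.
- In the setting of [10], $\rho$ need not be known, and the output is a certified primal-dual optimal pair (**Theorem 4.1**). The expected cost is $\tilde O(n^{2.407}+n^{1.907}k^\star)$, and it stays bounded when small reduced costs drive $k^\star$ to infinity.
- Any feasible system $A^\top y\le c$ can be solved exactly in expected $\tilde O(n^{2.407}\log(\bar\chi_A+n))$ operations (**Corollary 4.1**). The exponent in [9] is $\omega+1$.

### 1.1 Related Work

**Cost-independent complexity.** Tardos [18] and Vavasis and Ye [19] obtained bounds that depend only on $A$. Dadush, Natura and Végh [9] achieve $\tilde O(mn^{\omega+1}\log(\bar\chi_A+n))$ for optimization. Our hypothesis, and its use to prove that variables vanish, come from Chubanov [5, 6]. His bound for LPs with a 0/1 optimum is $O(n^4\max\{m,\log n\})$, whereas ours is $\tilde O(n^{2.407})$. Ye [20] and Graur, Sidford and Tu [11] treat the special case of discounted Markov decision processes.

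The IPM of Dadush, Ma, Natura and Végh [8] spends current matrix multiplication time on each straight segment of the central path. There can be $\Omega(n)$ segments even when $\rho=2$. Li, Tang and Fang [15], improving a 2026 algorithm of OpenAI, give a strongly polynomial algorithm for all LPs, with exponent $50$.

**Fast approximate IPMs.** Following Cohen, Lee and Song [7], Jiang, Kyng and Zöcklein [12] solve LPs in $n^{\omega+o(1)}$ operations per digit of accuracy. Their bound is smaller than ours when few digits suffice, but it gives no cost-independent bound for finding an optimum.

**Techniques we borrow.** Lazy updating of the scaling goes back to Karmarkar [13], and [10] treats small and large coordinates in different geometries. Nesterov and Nemirovski [17] bound the length of a primal central path by the growth of the barrier. Detecting changed coordinates by sketches over dyadic time intervals is standard in robust IPMs [2, 14]. We use CountSketch [4], the encoding of matrix formulas in one inverse [1], and the dynamic inverse of [3]. Our contribution is an IPM with the stability property of **Lemma 3.2**, which lets these tools work with single-entry queries.

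### 1.2 Notations

The all-ones vector is $e$, and $e_i$ is a unit vector. For vectors $x,w$ we write $X,W$ for the corresponding diagonal matrices, and $\|a\|_w=\|W^{-1}a\|$. The matrix multiplication exponent is $\omega$, and $\bar\chi_A=\max_B\|A_B^{-1}A\|$, where $B$ ranges over bases.

We count exact real operations $+,-,\times,/,\sqrt{\cdot}$, comparisons and uniform random draws. We make no claim about bit lengths. In $\tilde O(n^a\log\rho)$, the tilde hides fixed powers of $\log n$ and $\log\log(n\rho)$.

## 2 Primal Conditioning and Scaling Matrix

### 2.1 Two Assumptions

Our main theorem uses only the following assumption, which every solvable LP satisfies for some $\rho\ge2$.

**A1:** (P) has an optimal solution $x^\star$ whose nonzero entries lie in $[1/\rho,\rho]$.

The setting of [10] is the following.

**A2:** (P) and (D) are strictly feasible. Moreover, (P) has a unique optimum $x^\star$, whose support $\mathcal B$ is a basis.

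Under **A2**, let $s^\star$ be the optimal dual slack and $\mathcal N$ the complement of $\mathcal B$. Put $\lambda^\star=\lambda_{\min}(M_{X^\star})$ and $\gamma=n/\min_{i\in\mathcal N}s_i^\star$. The method of [10] starts from a feasible $x^{\rm in}>0$ for which some dual feasible slack $s^{\rm in}$ satisfies

$$
\|X^{\rm in}s^{\rm in}/\mu_1-e\|\le 1/\sqrt2. \tag{1}
$$

For a reduction rate $\tau\le1/\sqrt{2n}$, its index $k^\star$ is the first $k$ with

$$
(1-\tau)^{k-1}\mu_1\le \frac{\tau\sqrt{\lambda^\star}}{16\gamma\|A\|\,(1+\|A_{\mathcal N}\|\|A_{\mathcal B}^{-1}\|)}. \tag{2}
$$

**Example 2.1.** Let $n=2m$ and $0<t<1$. Minimize $\sum_{i\le m}t^{i-1}x_i$ subject to $x_i+x_{m+i}=1$ and $x\ge0$. Then $M_{X^\star}=I$, and **A1** holds with $\rho=2$. However, $\gamma=nt^{1-m}$. For fixed $\mu_1$ and $m\ge2$, we get $k^\star\to\infty$ as $t\to0$.

### 2.2 Quadratic Model of the Barrier

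Assume **A1** and put $N=n+2$. We add variables $x_0,x_{n+1}$ and write $\bar Ax=\bar b$ for the system

$$
Ax_{[n]}+x_0(b/\rho-Ae)=b,\qquad \sum_{i=0}^{n+1}x_i=N\rho .
$$

It has full row rank and is satisfied by $\rho e$. Extend $x^\star$ to a solution by setting $x_0^\star=0$. Then $x_{n+1}^\star\ge2\rho$, so all nonzero entries are still at least $1/\rho$. Let $\bar c=(0,c,0)$.

For an *anchor* $w\in\mathbb R^N_{++}$, the second-order expansion of the logarithmic barrier at $w$ is

$$
\Phi_w(x)=\sum_i q_{w_i}(x_i),\qquad q_a(t)=-\log a-\Big(\frac ta-1\Big)+\frac12\Big(\frac ta-1\Big)^2 .
$$

The logarithms are additive constants, which the algorithm never evaluates.

## 3 Interior Point Method with Single-Entry Updates

Throughout this section **A1** holds, and

$$
L=\lceil\log_2N\rceil+8,\qquad \beta=2^{-20}L^{-5},\qquad \eta=\frac{\beta}{4L},\qquad \nu=\frac1{2N\rho}.
$$

### 3.1 Algorithm Design

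The state of the algorithm consists of:

- an anchor $w$;
- a partition of the coordinates into a *live* set $\mathcal L$ and a *frozen* set $\mathcal S$, with a representative $j\in\mathcal S$;
- an affine space $\mathcal H$, an objective $f$ and a level $v$.

The iterate is not stored. It is defined by the state:

$$
\mathcal C=\{x\in\mathcal H: x_j\ge0,\ \langle f,x\rangle\le v\},\qquad
x=\arg\min_{\mathcal C}\Phi_w,\qquad r=W^{-1}x-e. \tag{3}
$$

Step $k$ leads from time $k$ to time $k+1$, and superscripts denote times. We write $\Phi^k=\Phi_{w^k}(x^k)$ and measure proximity by $h_k=\max_{i\in\mathcal L^k}|r_i^k|$.

**Algorithm 1** (Primal IPM with single-entry updates).

Start in stage I with $w=\rho e$, $\mathcal S=\{0\}$, $j=0$, $\mathcal H=\{x:\bar Ax=\bar b\}$, $f=e_0$ and $v=\rho$. For $k=0,1,\dots$:

1. Obtain $\tilde r$ with $\|\tilde r-r^k\|_\infty\le\eta$. Let $i$ be the first live index maximizing $|\tilde r_i|$.
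2. **Corrector.** If $|\tilde r_i|\ge\beta$, set $w_i\leftarrow x_i^k$. If also $x_i^k<\nu$, *freeze* $i$: add the equation $x_j=(x_j^k/x_i^k)x_i$ to $\mathcal H$, move $i$ to $\mathcal S$, and set $j\leftarrow i$.
3. **Predictor.** If instead $|\tilde r_i|<\beta$, set
$$
v\leftarrow\min\{\langle f,x\rangle: x\in\mathcal H,\ x_j\ge0,\ \Phi_w(x)\le\Phi^k+\beta^3\}, \tag{4}
$$
and let $x^+$ be the resulting iterate. Call the step *short* if $\Phi_w(x^+)<\Phi^k+\beta^3$.
   - After a short step in stage I, add $x_0=0$ to $\mathcal H$, set $f\leftarrow\bar c$ and $v\leftarrow\langle\bar c,x^+\rangle$, and enter stage II.
   - After a short step in stage II, return $x^+_{[n]}$.

The initial iterate is $x^0=\rho e$, because $\nabla\Phi_w(\rho e)=-e/\rho$ is orthogonal to the directions of $\mathcal H$. Thus $h_0=0$.

Progress is measured by the barrier model, so one predictor can cross any number of orders of magnitude in the objective. Frozen variables are tied together rather than set to zero. This keeps the current point feasible in degenerate problems.

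### 3.2 Stability of the Iterates

Call a time $K$ *regular* if the algorithm reaches it and $h_k\le2\beta$ for all $k<K$. The first lemma shows that the optimum is never cut off.

**Lemma 3.1.** *Let $K$ be regular and $k\le K$.*

*(a) We have $x^\star\in\mathcal C^k\subseteq\dots\subseteq\mathcal C^0$, and $x^\star$ vanishes on $\mathcal S^k$. On $\mathcal H^k$, each frozen coordinate is a fixed nonnegative multiple of the representative.*

*(b) We have $h_k\le3\beta$ and $\Phi^k\le\Phi^0+N\log(4N\rho^2)+2N$.*

*(c) If $k<K$, then $\Phi^{k+1}\le\Phi^k+8\beta^3$. If in addition step $k$ corrects $i$, then $|r_i^{k+1}|\le4\beta^2$.*

*(d) If $h_K\le2\beta$ and step $K$ returns a point, that point is optimal for (P).*

The triangle inequality bounds the displacement over $T$ steps by a multiple of $T$. Since the sets $\mathcal C^k$ are nested, a multiple of $\sqrt T$ suffices.

**Lemma 3.2** (Square-root stability). *Let $K$ be regular and $p\le p'\le K$. Let $U$ be the set of coordinates corrected in steps $p,\dots,p'-1$. Then*

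$$
\frac12\sum_{i\notin U}(r_i^{p'}-r_i^p)^2\le\Phi^{p'}-\Phi^p+54\beta^3|U|\le62\beta^3(p'-p).
$$

This estimate implies that correctors are rare. It also implies that correcting one coordinate at a time is enough to maintain proximity.

**Theorem 3.1.** *For any estimates allowed in line 1, **Algorithm 1** keeps $h_k\le2\beta$ at all times. It returns an optimal solution of (P) within $K_{\max}=O(N\beta^{-3}\log(N\rho))$ steps.*

### 3.3 Combining Stability with Sketching

We use the following data structure as a black box.

**Lemma 3.3** (Dynamic inverse [3, Theorem 4.2]). *After $O(d^\omega)$ preprocessing, a $d\times d$ matrix that remains nonsingular can be maintained so that changing one entry, or querying one entry of its inverse, takes $O(d^{1.407})$ field operations.*

**Algorithm 1** can be expressed through these two operations.

**Lemma 3.4.** *Fix $\Sigma\in\mathbb R^{d\times N}$ with at most $t\ge1$ nonzeros per column. The state can be encoded in a matrix of order $O(N+d)$ with the following properties. Given the outcome of line 1, a step takes $O(t)$ entry updates and $O(1)$ inverse queries. Any entry of $x^k$, $r^k$ or $\Sigma r^k$ takes $O(1)$ inverse queries. The matrix is nonsingular after every update.*

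It remains to implement line 1. Reading all of $r^k$ would need whole columns of the inverse, for which the bound in [3] is $O(n^{1.529})$ per step. By **Lemma 3.2**, however, the change of $r$ over $T$ steps is a $T$-sparse vector plus a vector of squared norm $O(\beta^3T)$. A sketch with $\tilde O(T)$ rows locates its large entries, at an amortized cost of $\tilde O(1)$ queries per step.

**Theorem 3.2** (Main theorem). *There is a randomized algorithm that takes $A,b,c,\rho$ and performs*

$$
\tilde O(n^{2.407}\log\rho)
$$

*operations. Under **A1**, it returns an exact optimal solution of (P) with probability at least $1-(n+2)^{-2}$.*

*More precisely, it performs $\tilde O(n\log\rho)$ entry updates and inverse queries on $O(\log n)$ matrices of order $\tilde O(n)$, and $\tilde O(n^2\log\rho)$ other operations.*

## 4 Interior Point Method without a Given $\rho$

### 4.1 Non-degenerate Problems

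Under **A2**, one normal equation verifies the output, so $\rho$ can be guessed. Rescaling the variables by $x^{\rm in}$ gives a direct comparison with [10].

**Theorem 4.1.** *Assume **A2**, and let $x^{\rm in}$ satisfy (1). Given only $A,b,c,x^{\rm in}$, an exact primal-dual optimal pair can be computed, with no probability of error, in expected $\tilde O(n^{2.407}\log\rho_1)$ operations, where*

$$
\rho_1=8n+\frac{\min\{\|AX^{\rm in}\|,\ 2\gamma\mu_1\|A\|\}}{\sqrt{\lambda^\star}} .
$$

*Moreover, $\log\rho_1=O(\log n+k^\star/\sqrt n)$.*

The first term of the minimum gives a bound that involves only the initial and limiting normal matrices.

### 4.2 Arbitrary Problems and Exact Feasibility

A small random change of $b$ makes any solvable LP suitable for **Theorem 3.2**, while $c$ is kept exact. The argument is a form of the isolation lemma [16].

**Theorem 4.2.** *Let (P) and (D) be feasible, and let $0<\varepsilon\le1$ and $R\ge2$. Suppose that for every $\xi\in[0,\varepsilon]^n$, the vertices of $\{x\ge0:Ax=b+A\xi\}$ have entries at most $R$. Without knowing $R$, one can compute some $\xi\in[0,\varepsilon]^n$ and an exact primal-dual optimal pair for the right-hand side $b+A\xi$ in expected $\tilde O(n^{2.407}\log(R/\varepsilon))$ operations.*

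**Corollary 4.1.** *If $A^\top y\le c$ is feasible, an exact solution can be found in expected $\tilde O(n^{2.407}\log(\bar\chi_A+n))$ operations.*

## 5 Conclusions

The conditioning of the primal optimum alone controls the cost of solving an LP exactly. Relative to [10], we remove the dependence on the reduced costs and on the accuracy, allow degeneracy when $\rho$ is given, and lower the exponent from $3.5$ to $2.407$. Faster single-entry dynamic inversion would lower it further. We do not reach the exponent $\omega$. The constants are large, and we make no claim about practical performance.

# Appendix

**Structure of the Appendix.** **Appendix A** analyzes and implements **Algorithm 1**. **Appendix B** derives the results in which $\rho$ is not given.

## A Proof of Results in Section 3

### A.1 Auxiliary Results

Define $\phi(t)=\log(1+t)-t+t^2/2$ for $t>-1$. Since $\phi'(t)=t^2/(1+t)$, the function $\phi$ is increasing, and $|\phi(t)|\le|t|^3$ for $|t|\le1/2$. For $a,s>0$, direct expansion gives

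$$
q_a(t)=-\log t+\phi(t/a-1)\qquad(t>0), \tag{5}
$$

$$
q_a(t)+st=1+\log s-\phi(sa-1)+\tfrac12(t/a+sa-2)^2\qquad(t\in\mathbb R). \tag{6}
$$

The gradient of the model has entries $\nabla_i\Phi_w(x)=-(1-r_i)/w_i$. This equals $-(1-r_i^2)/x_i$ when $x_i>0$. The optimality condition for (3) is

$$
\langle\nabla\Phi_{w^k}(x^k),z-x^k\rangle\ge0\qquad\text{for all }z\in\mathcal C^k. \tag{7}
$$

### A.2 Proof of Lemma 3.1

We use induction on $k$. At time $0$, (a) holds and $h_0=0$. Suppose that (a) holds at time $k$ and $h_k\le3\beta$. Then $x^k\ge0$, and its live coordinates are positive. Taking $z=x^\star$ in (7) and using $x^\star_{\mathcal S}=0$ gives

$$
\|r^k\|^2+\sum_{i\in\mathcal L^k}\big(1-(r_i^k)^2\big)\frac{x_i^\star}{x_i^k}\le N. \tag{8}
$$

Hence $\|r^k\|^2\le N$, and $x_i^\star\le2Nx_i^k$ for every live $i$.

Live anchors are at least $\nu$, since a coordinate is frozen as soon as its anchor falls below $\nu$. Each earlier corrector multiplied a live anchor by at least $1-2\beta$. So all anchors are at least $\nu/2$, and

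$$
\Phi^k=-\sum_i\log w_i^k-\sum_ir_i^k+\tfrac12\|r^k\|^2\le N\log(4N\rho)+2N.
$$

Together with $\Phi^0=-N\log\rho$, this proves (b) at time $k$. Now suppose that $h_k\le2\beta$, and consider step $k$.

*Corrector.* If $i$ is frozen in this step, then $x_i^\star<2N\nu=1/\rho$, so $x_i^\star=0$. The new equation therefore holds at both $x^\star$ and $x^k$. It makes the old representative a nonnegative multiple of the new one. With or without freezing, (a) persists and $x^k\in\mathcal C^{k+1}$.

Write $w,w'$ for the old and new anchors, and let $d=x^{k+1}-x^k$. Applying (7) at both times gives

$$
\begin{aligned}
\|d\|_{w'}^2&=\langle\nabla\Phi_{w'}(x^{k+1})-\nabla\Phi_{w'}(x^k),d\rangle\\
&\le\langle\nabla\Phi_{w}(x^k)-\nabla\Phi_{w'}(x^k),d\rangle=(r_i^k)^2\,d_i/w_i'.
\end{aligned}
$$

Thus $\|d\|_{w'}\le4\beta^2$, which yields $|r_i^{k+1}|\le4\beta^2$ and $h_{k+1}\le3\beta$. By (5),

$$
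\Phi^{k+1}\le\Phi_{w'}(x^k)=\Phi^k-\phi(r_i^k)\le\Phi^k+8\beta^3.
$$

*Predictor.* The feasible set of (4) is compact and contains $x^k$. So the new level $v^+$ is attained and is at most $v^k$. The resulting set $\mathcal C^+$ lies in $\mathcal C^k$, and $\Phi_w(x^+)\le\Phi^k+\beta^3$. By (7),

$$
\tfrac12\|x^+-x^k\|_w^2\le\Phi_w(x^+)-\Phi^k\le\beta^3 .
$$

Every entry of $r$ therefore changes by at most $\beta$. Live entries stay within $3\beta$ in absolute value, and $x^+\ge0$.

We have $\langle f,x^\star\rangle\le\langle f,x^+\rangle\le v^+$. In stage I, the first inequality reads $0\le x_0^+$. In stage II, it holds because $x_0^+=0$, so $x^+_{[n]}$ is feasible for (P). Hence $x^\star\in\mathcal C^+$.

If the step is short, then $x^+$ solves (4) with the quadratic constraint inactive. By convexity it minimizes $f$ over $\{x\in\mathcal H:x_j\ge0\}$, which contains $x^\star$. Thus $\langle f,x^+\rangle=\langle f,x^\star\rangle$. In stage II this proves (d).

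In stage I it gives $x_0^+=0$, so $x^+_{[n]}$ is feasible for (P). The change of stage then replaces $\mathcal C^+$ by a subset containing both $x^+$ and $x^\star$. So whenever the algorithm continues, $x^{k+1}=x^+$, and (a), (c) and $h_{k+1}\le3\beta$ follow. ∎

### A.3 Proof of Lemma 3.2

Use unprimed symbols for time $p$ and primed symbols for time $p'$. Let $s=-\nabla\Phi_w(x)$. Since $x'\in\mathcal C^p$, (7) gives $\langle s,x'-x\rangle\le0$. Therefore

$$
\Phi^{p'}-\Phi^p\ge\sum_iD_i,\qquad
D_i=\big[q_{w_i'}(x_i')+s_ix_i'\big]-\big[q_{w_i}(x_i)+s_ix_i\big].
$$

If $i\notin U$, its anchor is unchanged and $D_i=\frac12(r_i'-r_i)^2$.

If $i\in U$, then $i$ is live at time $p$, so $s_iw_i=1-r_i>0$. By (6), the second bracket equals $1+\log s_i-\phi(-r_i)$. There are two cases.

- If $i$ is frozen at time $p'$, then $w_i'<\nu\le w_i$. By (6) and the monotonicity of $\phi$, we get $D_i\ge\phi(s_iw_i-1)-\phi(s_iw_i'-1)\ge0$.
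- If $i$ is live at time $p'$, use (5) and $-\log t+s_it\ge1+\log s_i$. This gives $D_i\ge\phi(r_i')+\phi(-r_i)\ge-2(3\beta)^3$.

Summing proves the first inequality. The second follows from **Lemma 3.1**(c) and $|U|\le p'-p$. ∎

### A.4 Proof of Theorem 3.1

Let $K$ be regular. A *jump* is a triple $(i,p,p')$ with $p<p'\le K$ such that $i$ is not corrected in steps $p,\dots,p'-1$ and $|r_i^{p'}-r_i^p|\ge\eta$. A family of jumps is *disjoint* if jumps of the same coordinate share no step.

**Lemma A.1.** *Consider a time interval in $[0,K]$ of length $T\le128N$. Any disjoint family of jumps inside it has at most $T/128$ members. At most $N+T/128$ of its steps are correctors.*

*Proof.* Shift time so that the interval is $[0,T]$, and note that $T<2^L$. Consider the dyadic intervals $[u2^\ell,(u+1)2^\ell]\subseteq[0,T]$ with $0\le\ell<L$. Sum the squared changes of $r_i$ over all these intervals and all coordinates $i$ not corrected in them. By **Lemma 3.2**, the sum is at most $124\beta^3LT$.

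The interval of a jump splits into at most $2L$ dyadic intervals. On one of them its coordinate changes by at least $\eta/(2L)$. Different jumps of a disjoint family give different terms of the sum. Their number is therefore at most

$$
124\beta^3LT\cdot\frac{4L^2}{\eta^2}=7936L^5\beta T\le\frac T{128}.
$$

Suppose $i$ is corrected at step $k$ and next at step $k'$. Then $|r_i^{k+1}|\le4\beta^2$ and $|r_i^{k'}|\ge\beta-\eta$, so $(i,k+1,k')$ is a jump. These jumps are disjoint. They account for all correctors except the first one of each coordinate. ∎

*Proximity.* We show that $h_K\le2\beta$. By induction, every time reached is then regular.

Suppose that $h_K>2\beta$. For $0\le l\le L$, put $\theta_l=\beta+(3l+1)\eta\le2\beta$. Let $p_l$ be the last time before $K$ with $h_{p_l}\le\theta_l$, which exists because $h_0=0$. Put $T_l=K-p_l$. Then $T_0\ge\dots\ge T_L\ge1$.

For $p_0<k<K$ we have $h_k>\beta+\eta$. So step $k$ is a corrector, and its index $i_k$ satisfies $|r^k_{i_k}|\ge h_k-2\eta$. By **Lemma A.1**, there cannot be $2N$ consecutive correctors. Hence $T_0\le2N$. Also let $i_K$ be a live index attaining $h_K$.

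Fix $l\ge1$. For each $k$ with $p_l<k\le K$,

$$
|r^k_{i_k}|>\theta_l-2\eta=\theta_{l-1}+\eta .
$$

Let $p\in[p_{l-1},k]$ be the earliest time such that $i_k$ is not corrected in steps $p,\dots,k-1$. If $p=p_{l-1}$, then $|r^p_{i_k}|\le\theta_{l-1}$, because $i_k$ is live at that time. Otherwise step $p-1$ corrected $i_k$, and $|r^p_{i_k}|\le4\beta^2\le\theta_{l-1}$. In both cases $(i_k,p,k)$ is a jump.

These $T_l$ jumps lie in $[p_{l-1},K]$. They are disjoint, since each of the steps $k<K$ corrects $i_k$. **Lemma A.1** gives $T_l\le T_{l-1}/128$. Thus $T_L\le2N/128^L<1$, a contradiction.

*Number of steps.* By **Lemma A.1**, a block of $128N$ non-final steps contains at most $2N$ correctors. By **Lemma 3.2**, each lowers $\Phi$ by at most $54\beta^3$. No predictor lowers $\Phi$, and all but at most one raise it by exactly $\beta^3$. The block therefore raises $\Phi$ by at least

$$
(126N-1-108N)\beta^3\ge17N\beta^3 .
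$$

By **Lemma 3.1**(b), there are at most $(\log(4N\rho^2)+2)/(17\beta^3)$ complete blocks. So the algorithm stops within the stated bound, and its output is optimal by **Lemma 3.1**(d). ∎

### A.5 Proof of Lemma 3.4

*The affine space.* At most $N$ equations are added to $\mathcal H$. Each is homogeneous and has at most two nonzero coefficients. We store them in the rows of an $N\times N$ matrix $E$, omitting those implied by earlier equations. A diagonal 0/1 matrix $J$ marks the rows in use. Define

$$
Q=\begin{pmatrix}W^{-2}&\bar A^\top&E^\top&0\\ \bar A&0&0&0\\ E&0&0&-I\\ 0&0&I-J&-J\end{pmatrix}.
$$

Suppose $Q(x,y,u,z)=0$. Then $u_l=0$ for unused rows and $z_l=0$ for used rows. Taking the inner product of the first block equation with $x$ gives $\|x\|_w^2+\langle u,z\rangle=0$. So $x=0$ and $z=0$. The rows of $\bar A$ and the used rows of $E$ are independent, so $y=0$ and $u=0$. Thus $Q$ is nonsingular.

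To activate row $l$, proceed in three stages.

1. Write its coefficients into the blocks $E$ and $E^\top$, one entry at a time. Since $u_l=0$ is still enforced, the argument above applies.
2. Set the $l$-th diagonal entry of the block $-J$ to $-1$. Now $u_l=z_l$, so $\langle u,z\rangle\ge0$ and the argument applies again.
3. Set the $l$-th diagonal entry of the block $I-J$ to $0$.

Let $Z$ be the top-left $N\times N$ block of $Q^{-1}$, and let $V$ be the direction space of $\mathcal H$. For every $g$,

$$
Zg\in V,\qquad \langle W^{-2}Zg,d\rangle=\langle g,d\rangle\quad\text{for all }d\in V. \tag{9}
$$

In particular, $\langle g,Zg\rangle=\|Zg\|_w^2$ vanishes exactly when $g\perp V$. A new equation $\langle g,x\rangle=0$ always holds at some point of $\mathcal H$. It is therefore redundant exactly when $\langle g,Zg\rangle=0$, which is decided by at most four entries of $Z$.

*The iterate.* The minimizer $\hat x$ of $\Phi_w$ over $\mathcal H$ is the first block of $Q^{-1}(2W^{-1}e,\bar b,0,0)$. On $\mathcal H$,

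$$
\Phi_w(x)=\Phi_w(\hat x)+\tfrac12\|x-\hat x\|_w^2 .
$$

Project $x-\hat x$ onto the span of $Ze_j$ and $Zf$, orthogonally for $\|\cdot\|_w$. By (9), this preserves $x_j$ and $\langle f,x\rangle$, and it does not increase $\Phi_w$. So (3) and (4) can be solved over points

$$
x=\hat x+\alpha_1Ze_j+\alpha_2Zf. \tag{10}
$$

These points form a Euclidean space of dimension at most two. In it, (3) is a projection onto the intersection of two half-spaces, and (4) is linear minimization over a ball cut by a half-space. Both problems, and the test for a short step, take $O(1)$ operations given the five numbers

$$
\hat x_j,\quad\langle f,\hat x\rangle,\quad Z_{jj},\quad(Zf)_j,\quad\langle f,Zf\rangle .
$$

*One matrix.* Let $G$ have the columns $(e_i,0,0,0)$ for all $i$, together with $(\bar c,0,0,0)$ and $(2W^{-1}e,\bar b,0,0)$. Let $F$ map $(x,y,u,z)$ to $(x,\langle\bar c,x\rangle,\Sigma W^{-1}x)$. The matrix

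$$
\begin{pmatrix}I&F&0\\0&Q&G\\0&0&I\end{pmatrix}
$$

is nonsingular whenever $Q$ is, and the top-right block of its inverse is $FQ^{-1}G$. This block contains $Z$ and the five numbers above.

By (10), three more queries give $\langle\bar c,x\rangle$ or any entry of $x$, $r$ or $\Sigma r=\Sigma W^{-1}x-\Sigma e$. Changing one anchor changes one entry of $Q$, one of $G$ and at most $t$ of $F$. Adding an equation changes $O(1)$ entries. ∎

### A.6 Proof of Theorem 3.2

*A deterministic estimate.* Put $\zeta=\eta/L$. Let $\mathrm{Th}$ set to zero all entries of absolute value below $\zeta$. If $2^L$ divides $k$, define $\tilde r^k=r^k$. Otherwise let $2^\ell$ be the largest power of two dividing $k$, and define

$$
\tilde r^k=\tilde r^{k-2^\ell}+\mathrm{Th}(d^k),\qquad d^k=r^k-r^{k-2^\ell}.
$$

The recursion reaches a multiple of $2^L$ after at most $L$ terms. Hence $\|\tilde r^k-r^k\|_\infty\le L\zeta=\eta$.

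With these estimates, **Algorithm 1** is deterministic. Call this the *ideal run*. By **Theorem 3.1**, it returns an optimum within $K_{\max}$ steps. We simulate it by computing each $\mathrm{Th}(d^k)$ exactly.

*Sketches.* Let $P=\lceil\log_2(N^3K_{\max})\rceil$. For each $0\le\ell<L$, draw $P$ independent CountSketch matrices with $2^{\ell+5}$ rows. In such a matrix, each column independently has one nonzero entry, a uniform sign in a uniform row. Stack all these matrices into $\Sigma$. It has $O(PN)$ rows and $PL$ nonzeros per column.

Fix a vector $d=d^k$ of the ideal run, with level $\ell$. It does not depend on $\Sigma$. By **Lemma 3.2**, there is a set $U$ with

$$
|U|\le2^\ell,\qquad\sum_{i\notin U}d_i^2\le124\beta^32^\ell .
$$

Each level-$\ell$ sketch estimates $d_i$ by the sketched value in the row of $i$, multiplied by the sign of $i$. With probability at least $31/32$, that row contains no index of $U\setminus\{i\}$. The indices outside $U\cup\{i\}$ contribute an error of mean zero and variance at most $4\beta^3$. By Chebyshev's inequality, this error exceeds $\zeta/4$ in absolute value with probability at most

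$$
\frac{4\beta^3}{(\zeta/4)^2}=2^{10}L^4\beta\le\frac1{32}.
$$

So one estimate is within $\zeta/4$ of $d_i$ with probability at least $15/16$. The median of the $P$ estimates fails with probability at most $2^P16^{-P/2}=2^{-P}$. By a union bound, all medians of the ideal run are accurate with probability at least $1-N^{-2}$. Condition on this event.

Call $i$ a *candidate* if its median has absolute value at least $3\zeta/4$. Every $i$ with $|d_i|\ge\zeta$ is a candidate, and every candidate has $|d_i|\ge\zeta/2$. The number of candidates is thus at most

$$
2^\ell+\frac{124\beta^32^\ell}{(\zeta/2)^2}\le2^{\ell+1}.
$$

Evaluating $d_i$ exactly at the candidates yields $\mathrm{Th}(d)$. By induction on $k$, the simulation coincides with the ideal run.

*Access to earlier times.* Keep $L+1$ copies of the matrix of **Lemma 3.4**. One copy is current. Copy $\ell<L$ is brought up to date only at times $k$ divisible by $2^\ell$, just after $\tilde r^k$ has been computed, by replaying the pending updates. With it we store $\tilde r^k$, $w^k$, $j$, $f$ and the coefficients in (10). When $d^k$ is needed, copy $\ell$ therefore represents time $k-2^\ell$. Each copy processes each update at most once.

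*Cost.* Level $\ell$ is used once in $2^{\ell+1}$ steps and takes $O(P2^\ell)$ queries. The full evaluation of $r^k$ takes $O(N)$ queries once in $2^L$ steps. The amortized cost of a step is therefore $O(PL)$ queries, $O(PL^2)$ updates and $O(NPL)$ other operations.

The matrices have order $O(PN)$, and $P=O(\log n+\log\log(n\rho))$. Multiplying by $K_{\max}=\tilde O(n\log\rho)$ and applying **Lemma 3.3** gives the stated bounds. We abort any run that exceeds these bounds or meets an undefined operation. The operation count then holds even if a sketch or **A1** fails. ∎

## B Proof of Results in Section 4

### B.1 Auxiliary Results

*Verification.* Given an output $x$, check that it is feasible and that $M_X$ is nonsingular. Solve $M_Xy=AX^2c$ and put $s=c-A^\top y$. Accept if $s\ge0$ and $\langle x,s\rangle=0$. This takes matrix multiplication time, and an accepted pair is optimal.

Conversely, let $x$ be optimal with a support of rank $m$. Then $M_X$ is nonsingular. Any dual optimum satisfies $X^2s^\star=0$, and hence $M_Xy^\star=AX^2c$. So $x$ is accepted.

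*Guessing $\rho$.* In round $g=1,2,\dots$, run the algorithm of **Theorem 3.2** with the guess $2^{2^g}$ and fresh randomness, and verify its output. Round $g$ costs $n^{2.407}2^g(g\log N)^{O(1)}$ operations.

Suppose that every round with guess at least $\rho$ is accepted with probability at least $3/4$. Let $g_0$ be the first such round, so $2^{g_0}=O(\log\rho)$. Round $g_0+t$ is reached with probability at most $4^{-t}$. The expected total cost is therefore $\tilde O(n^{2.407}\log\rho)$.

### B.2 Proof of Theorem 4.1

By (1), $\mu_1/4\le x_i^{\rm in}s_i^{\rm in}\le2\mu_1$ for all $i$. The vectors $x^{\rm in}-x^\star$ and $s^{\rm in}-s^\star$ are orthogonal, so

$$
\langle x^\star,s^{\rm in}\rangle+\langle x^{\rm in},s^\star\rangle=\langle x^{\rm in},s^{\rm in}\rangle\le2n\mu_1 .
$$

It follows that $x_i^\star\le8nx_i^{\rm in}$ for all $i$, and that $\|x^{\rm in}_{\mathcal N}\|_1\le2\gamma\mu_1$.

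Let $H=(A_{\mathcal B}X^\star_{\mathcal B})^{-1}$, so $\|H\|=1/\sqrt{\lambda^\star}$. We have

$$
(X^\star_{\mathcal B})^{-1}X^{\rm in}_{\mathcal B}=HA_{\mathcal B}X^{\rm in}_{\mathcal B},\qquad
(X^\star_{\mathcal B})^{-1}x^{\rm in}_{\mathcal B}=e-HA_{\mathcal N}x^{\rm in}_{\mathcal N}.
$$

For $i\in\mathcal B$, the first identity bounds $x_i^{\rm in}/x_i^\star$ by $\|AX^{\rm in}\|/\sqrt{\lambda^\star}$. The second bounds it by $1+2\gamma\mu_1\|A\|/\sqrt{\lambda^\star}$.

The rescaled LP with data $(AX^{\rm in},b,X^{\rm in}c)$ thus satisfies **A1** with $\rho=\rho_1$. Its unique optimum has a support of rank $m$, so **Section B.1** gives the running time.

Finally, (2) implies

$$
2\gamma\mu_1\|A\|/\sqrt{\lambda^\star}\le(1-\tau)^{-k^\star}\le\exp(2\tau k^\star).
$$

Since $\tau\le1/\sqrt{2n}$, we obtain $\log\rho_1=O(\log n+k^\star/\sqrt n)$. ∎

### B.3 Proof of Theorem 4.2

In each round of **Section B.1**, draw a fresh $\xi$ uniformly from $[0,\varepsilon]^n$. Since $A$ has full row rank, $b+A\xi$ almost surely lies in no proper subspace spanned by columns of $A$. Every feasible point of the perturbed LP then has a support of rank $m$.

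Substituting $x=z+\xi$ turns the constraints into $Az=b$, $z\ge-\xi$. Order points lexicographically by $(\langle c,z\rangle,z_1,\dots,z_n)$. Since (P) and (D) are feasible, there is a least feasible point $z^\xi$, and it is an optimal vertex.

Suppose $z_i^\xi>-\xi_i$. Then $z^\xi$ is also the least point after the $i$-th bound is removed, because a short move toward any smaller point would stay feasible. The least point of that relaxation, when it exists, does not depend on $\xi_i$. Conditioning on the other entries of $\xi$ gives

$$
\Pr\Big[0<z_i^\xi+\xi_i<\frac{\varepsilon}{10n}\Big]\le\frac1{10n}.
$$

With probability at least $9/10$, the perturbed LP therefore satisfies **A1** with $\rho=\max\{R,10n/\varepsilon\}$. A round whose guess is at least this value is accepted with probability at least $1-\frac1{10}-\frac19>\frac34$. **Section B.1** completes the proof. ∎

### B.4 Proof of Corollary 4.1

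Apply **Theorem 4.2** with $b=0$ and $\varepsilon=1$. The nonzero entries of a perturbed vertex are entries of $A_B^{-1}A\xi$ for some basis $B$. So we may take $R=2+\sqrt n\,\bar\chi_A$. The dual solution returned satisfies $A^\top y\le c$. ∎
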